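# The exact convergence order of the regularized Newton method with correction under Hölder continuity of the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Yuan proved that their regularized Newton method with correction converges quadratically for monotone equations under a local error bound, provided that the Jacobian is Lipschitz continuous. We determine how far the last assumption can be relaxed. Let the Jacobian be Hölder continuous with exponent $\nu$. For $1/3<\nu\le1$, the exact worst-case local order of the distance to the solution set is $4\nu/(1+\nu)$ for convex minimization and $2\nu/(1+\nu)+\max\{\nu,1/2\}$ for monotone equations. For $\nu<1/3$, we construct a convex function of two variables, satisfying the error bound, on which the full-step method has attracting cycles arbitrarily close to a minimizer. More generally, we find the exact order for any fixed number of corrections and any regularization parameter $\|F\|^\delta$ with $0<\delta<4\nu/(1+\nu)$. With $m$ linear solves per iteration, the smallest smoothness threshold attainable by a quadratically convergent residual-based parameter rule is $1/(4m-1)$. We also show that the trust region algorithm of Fan and Yuan can converge only linearly when $\nu<1/3$.

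**Keywords:** monotone nonlinear equations; regularized Newton method; correction step; local error bound; Hölder continuity; lower bounds

**AMS Subject Classification:** 65H10; 65K05; 90C25

## 1. Introduction

We study the system of nonlinear equations
$$F(x)=0, \tag{1}$$
where $F:R^n\to R^n$ is continuously differentiable and monotone. Its Jacobian $J(x)$ is positive semidefinite, but may be singular and nonsymmetric. The solution set $X^*$ is assumed to be nonempty, $\|\cdot\|$ denotes the 2-norm, and $r(x)=\operatorname{dist}(x,X^*)$. We speak of the *gradient case* when $F=\nabla f$ for a convex function $f$.

The regularized Newton method deals with singularity by replacing $J_k=J(x_k)$ with $J_k+\lambda_kI$. Li *et al.* [7] analysed it for convex minimization under a local error bound. Fan and Yuan [4] added a correction, which reuses the factorization to move the step towards the Moore–Penrose step. Allowing the correction to be repeated, and writing $F_k=F(x_k)$, we obtain
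$$s^0=0,\qquad (J_k+\lambda_kI)s^i=-F_k+\lambda_ks^{i-1}\quad(i=1,\dots,m),\qquad x_{k+1}=x_k+s^m. \tag{2}$$
This is a counterpart of iterated Tikhonov regularization (see, e.g. [5]). We mostly take
$$\lambda_k=\mu\|F_k\|^\delta,\qquad \mu,\delta>0. \tag{3}$$
The method of [4] has $m=2$ and $\mu=\delta=1$. It converges quadratically if $J$ is Lipschitz continuous and $\|F\|$ provides a local error bound. The same is true without the correction. This leaves two questions: how much smoothness does the method need, and what can the correction provably gain?

Suppose that $J$ is only $\nu$-Hölder continuous. The closest result we know is due to Lee and Wright [6, Theorem 2.3], who treat the wider setting of inexact methods for generalized equations. For (1) with $m=1$, it gives the order
$$\min\{1+\nu,\ 1+\delta,\ (1+\nu)(1+\nu-\delta)\}$$
whenever this number exceeds one. A bound of the same form holds for Levenberg–Marquardt methods [11]. For $\delta=1$ the order is $\nu(1+\nu)$, which requires $\nu>(\sqrt5-1)/2\approx0.618$.

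We show that the true threshold for monotone equations is $1/3$. Put
$$\theta=\frac{2\nu}{1+\nu},\qquad \beta=\max\Big\{\nu,\frac{2\nu}{1+2\nu}\Big\},$$
so that $\nu\le\beta\le\theta\le1$. Under the local error bound, and for $0<\delta<2\theta$, we prove that the exact worst-case order of $r_k=r(x_k)$ for (2)–(3) is
$$q=1+\min\{\nu,\ m\delta,\ \theta+\omega-\delta\},\qquad
\omega=\begin{cases}\theta&\text{in the gradient case},\\ \max\{\beta,\delta/2\}&\text{in general}.\end{cases} \tag{4}$$
For $\nu<1$ and $\delta>2\theta$, the method can cycle. For the parameters of [4], the results are as follows.

| Hölder exponent | Convex minimization | Monotone equations |
|---|---|---|
| $1/2\le\nu\le1$ | order $\frac{4\nu}{1+\nu}$ | order $\frac{2\nu}{1+\nu}+\nu$ |
| $1/3<\nu\le1/2$ | order $\frac{4\nu}{1+\nu}$ | order $\frac{2\nu}{1+\nu}+\frac12$ |
| $\nu=1/3$ | no order above one | no order above one |
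| $0<\nu<1/3$ | attracting cycles | attracting cycles |

Thus the two problem classes of [4] have different worst-case orders for every $\nu\in(1/3,1)$. Corrections do not change this table. Their benefit is that they permit a larger regularization parameter without loss of quadratic convergence. This lowers the threshold from $1/3$ to $1/7,1/11,\dots$.

Prescribing an orbit and then interpolating a function is a familiar way to obtain lower bounds [2,3]. It is also known that Newton-type methods with too little regularization can misbehave near nonisolated minimizers [9]. The difficulty here is to interpolate while keeping both monotonicity and the exact Hölder exponent. We do so with the partial inverse of Spingarn [10].

Section 2 proves that the order is at least $q$. Section 3 constructs the matching examples and the cycles. Section 4 treats the globalized algorithms of [4], and Section 5 contains some final remarks.

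## 2. Local convergence analysis with a Hölder continuous Jacobian

Let $x^*\in X^*$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

**Assumption 2.1**

(a) $F:R^n\to R^n$ is continuously differentiable and monotone.

(b) $J$ is Hölder continuous with exponent $\nu\in(0,1]$ near $x^*$.

(c) There is $c_1>0$ such that $\|F(x)\|\ge c_1r(x)$ near $x^*$.

In particular, $\|F(x)\|\asymp r(x)$ near $x^*$. Dropping the iteration index and setting $R=\lambda(J+\lambda I)^{-1}$, we can write the step in (2) as
$$s=-\frac1\lambda\sum_{i=1}^mR^iF=-\varphi(J)F,\qquad \varphi(\sigma)=\frac1\sigma\Big(1-\Big(\frac{\lambda}{\sigma+\lambda}\Big)^m\Big),\qquad \varphi(0)=\frac m\lambda. \tag{5}$$

**Lemma 2.2** *If $J$ is positive semidefinite, then*
$$\|(J+J^T)z\|^2\le4\|J\|\,z^TJz\quad\text{for all }z. \tag{6}$$
*Moreover, $\ker J=\ker J^T$, $\|R\|\le1$ and $\|J^TR\|\le2\lambda+\sqrt{\lambda\|J\|}$.*

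*Proof* The symmetric positive semidefinite matrix $S=J+J^T$ satisfies $\|Sz\|^2\le\|S\|z^TSz$. This gives (6), and hence the equality of the kernels.

If $\|w\|=1$ and $z=Rw$, then $Jz=\lambda(w-z)$. Hence $0\le z^TJz\le\lambda(\|z\|-\|z\|^2)\le\lambda/4$. Thus $\|z\|\le1$ and $\|Jz\|\le2\lambda$, and (6) gives the last bound. ∎

Let $T=\ker J(x^*)$, and let $P$ and $Q$ be the orthogonal projections onto $T$ and $T^\perp$. Put $u=Q(x-x^*)$, and let $A=A(x)$ be the restriction of $QJ(x)$ to $T^\perp$.

The first assertion below is a simple case of the known fact that an error bound makes the solution set a manifold [1,9]. The estimates (7) express the additional gain from monotonicity.

**Lemma 2.3** *Suppose Assumption 2.1 holds. Near $x^*$, the set $X^*$ coincides with $x^*+T$, we have $r:=r(x)=\|u\|$, and $A^{-1}$ is bounded. Furthermore,*
$$\|PF(x)\|=O(r^2),\qquad \|PJ(x)\|=O(r^\theta),\qquad \|J(x)P\|=O(r^\beta). \tag{7}$$

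*Proof* The zero set of a continuous monotone map on $R^n$ is closed and convex. Differentiating along its segments gives $X^*\subset x^*+T$.

If $x^*$ were not interior to $X^*$ relative to $x^*+T$, there would be a unit supporting normal $h\in T$. Then $r(x^*+th)=t$ for $t>0$, whereas $F(x^*+th)=o(t)$. This contradicts the error bound. By Lemma 2.2, the range of $J(x^*)$ is $T^\perp$, so $A(x^*)$ is invertible. This proves the first assertion.

There is a fixed $\rho_0>0$ such that $x-u+\rho_0h\in X^*$ for all $x$ near $x^*$ and all unit vectors $h\in T$. Monotonicity gives $F(x)^T(u-\rho_0h)\ge0$. Hence $\rho_0\|PF(x)\|\le r\|F(x)\|=O(r^2)$.

The other two estimates are immediate when $r=0$, so let $r>0$. Take $\rho=r^{2/(1+\nu)}\le r$. For any unit vector $w$, Taylor's formula gives
$$\rho\|PJ(x)w\|\le\|PF(x+\rho w)\|+\|PF(x)\|+O(\rho^{1+\nu})=O(r^2).$$
Since $r^2/\rho=r^\theta$, the second estimate follows.

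Finally, $J(x-u)P=0$ gives $\|J(x)P\|=O(r^\nu)$. Now let $h\in T$ be a unit vector and take $\rho=r^{2/(1+2\nu)}$. The distance to $X^*$ equals $r$ on the segment $[x,x+\rho h]$. By the first estimate and the mean value theorem, this segment contains a point $y$ with $h^TJ(y)h=O(r^2/\rho)$. Using (6) at $y$, we obtain
$$\|J(x)h\|\le O(\rho^\nu)+\|J(y)^Th\|+O(r/\sqrt\rho)=O(r^{2\nu/(1+2\nu)}+r^\theta).$$
The two bounds on $J(x)P$ prove the third estimate. ∎

**Lemma 2.4** *Suppose Assumption 2.1 holds and $m$ is fixed. Put $c=r^\theta$. Put $b=r^\theta$ in the gradient case and $b=\min\{r^\beta,r^\theta+\sqrt\lambda\}$ in general. Uniformly for $x$ near $x^*$ and small $\lambda>0$,*
$$\|s\|=O\Big(r+\frac{cr}\lambda\Big),\qquad \|u+Qs\|=O\Big(r^{1+\nu}+\lambda^mr+\frac{bcr}\lambda\Big). \tag{8}$$

*Proof* We first show that $\|QRP\|=O(b)$. If $w\in T$ is a unit vector and $z=Rw$, then
$$(A+\lambda I)Qz=-QJPz,\qquad A^TQz=QJ^Tz-(PJQ)^Tz.$$
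The first identity gives $Qz=O(\|JP\|)$. This is $O(r^\beta)$, and it is $O(r^\theta)$ if $J$ is symmetric. The second identity and Lemma 2.2 give $Qz=O(\sqrt\lambda+r^\theta)$.

Let $E=\lambda(A+\lambda I)^{-1}=O(\lambda)$. For every $w\in R^n$ we have $(J+\lambda I)EQw=\lambda Qw+PJEQw$, and therefore
$$Rw=EQw+R\tilde w,\qquad \tilde w=Pw-PJ(A+\lambda I)^{-1}Qw\in T.$$
If $Qw=O(r)$ and $Pw=O(cr)$, then $\tilde w=O(cr)$. Consequently, $PRw=O(cr)$ and $QRw=EQw+O(bcr)$. By (7) we may start from $w=F$, and induction gives
$$PR^iF=O(cr),\qquad QR^iF=E^iQF+O(bcr)\qquad(1\le i\le m).$$

Now $\lambda^{-1}\sum_{i=1}^mE^i=(I-E^m)A^{-1}$. Also $A^{-1}QF=u+O(r^{1+\nu})$, because $F(x-u)=0$. Substitution in (5) yields
$$Ps=O(cr/\lambda),\qquad Qs=-(I-E^m)u+O(r^{1+\nu}+bcr/\lambda).$$
This proves (8). ∎

**Theorem 2.5** *Suppose Assumption 2.1 holds and $0<\delta<2\theta$. If $x_0$ is sufficiently close to $x^*$, then (2)–(3) terminates at or converges to a solution, and $r_{k+1}=O(r_k^q)$ with $q>1$ given by (4).*

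*Proof* Since $\lambda\asymp r^\delta$ and $\delta/2<\theta$, we have $b=O(r^\omega)$ and $q>1$. Lemma 2.4 gives $\|s\|=O(r^e)$, where $e=\min\{1,1+\theta-\delta\}>0$.

Hence, on a small ball about $x^*$, Lemma 2.3 also applies at $x+s$, and
$$r(x+s)=\|u+Qs\|\le Cr^q\le r/2.$$
As long as the iterates stay in this ball, the total length of the steps is $O(\sum_k(2^{-k}r_0)^e)=O(r_0^e)$. If $x_0$ is close enough to $x^*$, the iterates therefore never leave the ball, and they converge to a point of $X^*$. ∎

## 3. Lower bounds and cycling examples

It suffices to construct each example on a disc about $x^*$. To see this, let $\xi$ be a smooth cutoff supported in the disc and equal to one on the disc of half the radius. Let $H$ be a smooth convex radial function with bounded Hessian, which vanishes on the closed disc of a quarter of the radius and has positive definite Hessian outside it.

For large $\Lambda$, the map $\xi F+\Lambda\nabla H$ is monotone on the whole plane, has bounded Jacobian, and agrees with $F$ near $x^*$. In the gradient case we use $\nabla(\xi f+\Lambda H)$. This extension is understood below.

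### 3.1 Two elementary examples

**Example 3.1** Let $F(x)=x+|x|^\nu x$ on $R$. By (5), $x+s=(\nu|x|^\nu x+R^mF)/J$. Both terms have the sign of $x$, so under (3),
$$|x+s|\asymp|x|^{1+\min\{\nu,m\delta\}}.$$

**Example 3.2** Let $\nu=1$ and $f(u,v)=u^2/(2v)$ near $x^*=(0,1)$. This function is convex, and its gradient satisfies Assumption 2.1. At $x=(u,v)$ we have $Jx=0$ and $x^TF=f$. The nonzero eigenvalue of $J$ is $\sigma=1/v+u^2/v^3$. Hence
$$s=-\varphi(\sigma)F-\Big(\frac m\lambda-\varphi(\sigma)\Big)\frac{f(x)}{\|x\|^2}\,x,\qquad \varphi(\sigma)=v+O(u^2+\lambda^m).$$
If $\delta>1$, the next point $(u_+,v_+)$ satisfies $|u_+|\asymp|u|^{3-\delta}$ and $|v_+-v|\asymp|u|^{2-\delta}$. Thus the order is exactly $3-\delta$ for $1<\delta<2$. For $\delta\ge2$, the step does not tend to zero as $x\to x^*$.

These examples account for the first two terms in (4), and for the third when $\nu=1$. In the next two lemmas, $0<\nu<1$.

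### 3.2 Monotone interpolation along a prescribed orbit

For a sequence $(p_k,v_k)\to(0,0)$, put $t_k=|p_k|$ and $\ell_k=\log(1/t_k)$. We call the sequence *admissible* if
$$0<t_k\le\tfrac18,\qquad |v_k|\le\tfrac18,\qquad \sum_k\ell_k^{-2}<\infty,\qquad |v_j-v_k|\ge2t_k\quad(j\ne k).$$
The next lemma shows that the Jacobian bounds in (7) can be attained along such a sequence, up to logarithmic factors.

**Lemma 3.3** *For every admissible sequence there are points $x_k=(u_k,v_k)$, vectors $F_k=(p_k,w_k)$ and numbers $\alpha_k\to\alpha$ in $[1/2,2]$, satisfying*
$$u_k=\alpha_kp_k+O(t_k^2),\qquad w_k=O(t_k^2), \tag{9}$$
*with the following property. Given $C>0$, let $k_0$ be sufficiently large. For each $k\ge k_0$, let $G=G_k$ be any $2\times2$ matrix with*
$$\begin{gathered}
|G_{11}-\alpha_k^{-1}|+|G_{21}|+\det G\le C\ell_k^{-3}t_k^\theta,\\
|G_{12}|\le C\ell_k^{-3}t_k^\beta,\qquad (G_{12}-G_{21})^2\le C\ell_k^{-1}\det G.
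\end{gathered} \tag{10}$$
*Then some $F:R^2\to R^2$ satisfies Assumption 2.1 at the origin, and has $F(x_k)=F_k$ and $J(x_k)=G_k$ for $k\ge k_0$.*

*On a fixed neighbourhood of the origin, $r(u,v)=|u|$, the map $F$ is $C^\infty$ off the line $u=0$, and the Hölder constant of $J$ is bounded independently of $k_0$ and the $G_k$. If all $G_k$ are symmetric, then $F$ is a gradient.*

*Proof* **Step 1. A smoothing of $p^2|v|$.** Fix an even convex $\phi\in C^\infty(R)$ such that $\phi(y)=|y|$ for $|y|\ge1$, $\phi''(0)=0$, and $\phi''(y)>0$ for $0<|y|<1$. It is obtained by convolving $|y|$ with a suitable even density. For $1\le a\le2/(1+\nu)$, define
$$K^a(p,v)=|p|^{2+a}\phi(v/|p|^a),\qquad K^a(0,v)=0.$$
We claim that $K^a\in C^{2,\nu}$ on bounded sets and that $K^a_{pp}$ is Lipschitz continuous there.

Write $\rho=|p|^a$, $y=v/\rho$, $\phi_1=(2+a)\phi-ay\phi'$ and $\phi_2=(1+a)\phi_1-ay\phi_1'$. For $|y|\ge1$ we have $\phi_1=\phi_2=2|y|$. For $p\ne0$,
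$$K^a_v=p^2\phi',\qquad K^a_p=p\rho\phi_1,\qquad K^a_{pp}=\rho\phi_2,\qquad K^a_{pv}=p\phi_1',\qquad K^a_{vv}=|p|^{2-a}\phi''.$$
The function $\rho\phi_2(v/\rho)$ has bounded gradient in $(\rho,v)$, and $\rho$ is locally Lipschitz in $p$. This deals with $K^a_{pp}$.

Up to the sign of $p$, the other two second derivatives have the form $\rho^eg(v/\rho)$. Here $g$ is bounded, $g'$ has compact support, and $e\in\{1/a,\,2/a-1\}\subset[\nu,1]$. Such a function is $O(\rho^e)$ and has gradient $O(\rho^{e-1})$. It is therefore $e$-Hölder in $(\rho,v)$: use the gradient bound for two points at distance at most half of the larger $\rho$, and the size bound otherwise. It vanishes at $\rho=0$, so the sign of $p$ does no harm. All the displayed derivatives extend continuously to $p=0$, and the claim follows.

**Step 2. The points and the values.** Let $a_1=\theta/\nu$ and $a_2=\beta/\nu$. Then
$$1\le a_2\le a_1=\frac2{1+\nu},\qquad 2-a_1=\theta,\qquad \beta\le2-a_2\le2\beta.$$
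On $\Omega=[-1,1]^2$, put
$$h^0(p,v)=\varepsilon\sum_k\ell_k^{-2}\,(K^{a_1}+K^{a_2})(p,v-v_k),$$
where $\varepsilon>0$ is fixed so that $\|h^0\|_{C^{2,\nu}}\le1/8$. Evaluating derivatives at $(p_k,v_k)$, define
$$u_k=p_k-h^0_p,\qquad w_k=h^0_v,\qquad \alpha_k=1-h^0_{pp}.$$
Since $h^0_p(0,v)=0$, $h^0_{pp}$ is Lipschitz and $h^0_v=O(p^2)$, we obtain (9) and the convergence of $\alpha_k$. At $(p_k,v_k)$ we also have $h^0_{pv}=O(t_k)$ and $h^0_{vv}=0$. The last equality uses $\phi''(0)=0$ and the separation of the $v_j$.

**Step 3. Adjusting the derivatives.** Fix $k\ge k_0$ and omit the index on $t$, $\ell$ and $G$. Set
$$D_1=\alpha_k-\frac1{G_{11}},\qquad D_2=\frac{G_{21}}{G_{11}}-h^0_{pv}(p_k,v_k),\qquad S=\frac{\det G}{G_{11}},\qquad B=\frac{G_{21}-G_{12}}{G_{11}}.$$
By (10) and $\theta<1$, the numbers $D_1,D_2,S$ are $O(\ell^{-3}t^\theta)$. Also $B=O(\ell^{-3}t^\beta)$, $S\ge0$ and $B^2=O(S/\ell)$.

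Let $\chi:R\to[0,1]$ be smooth, equal to one on $[-\frac1{16},\frac1{16}]$, and supported in $[-\frac18,\frac18]$. Write $\bar p=p-p_k$, $\bar v=v-v_k$, $\chi_\rho=\chi(\bar p/\rho)\chi(\bar v/\rho)$ and $\rho_i=t^{a_i}$. Define
$$\zeta_k=B\bar v\,\chi_{\rho_2/2}.$$
Then $|\partial_v\zeta_k|\le C_1|B|$, where $C_1$ depends only on $\chi$. Put $S'=C_1^2B^2$, which is at most $S$ if $k_0$ is large. Let
$$g_{k,1}=\big(\tfrac12D_1\bar p^2+D_2\bar p\bar v+\tfrac12(S-S')\bar v^2\big)\chi_{\rho_1},\qquad g_{k,2}=\tfrac12S'\bar v^2\chi_{\rho_2}.$$

The coefficients of the quadratic form in $g_{k,i}$ are $O(\ell^{-3}t^{2-a_i})$. Moreover, $t^{2-a_i}\le\rho_i^\nu$ and $t^\beta=\rho_2^\nu$. By scaling,
$$\|g_{k,i}\|_{C^{2,\nu}}+\|\zeta_k\|_{C^{1,\nu}}=O(\ell_k^{-3}).$$
The supports belonging to different $k$ are disjoint and avoid $p=0$. Put
$$h=h^0+\sum_{k\ge k_0}(g_{k,1}+g_{k,2}),\qquad \zeta=\sum_{k\ge k_0}\zeta_k.$$
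For large $k_0$ we have $\|h\|_{C^{2,\nu}}+\|\zeta\|_{C^{1,\nu}}\le1/4$. We claim that
$$h_{vv}\ge\zeta_v^2\quad\text{on }\Omega. \tag{11}$$

Where $|\bar v|\le\rho_i/16$, we have $\partial_{vv}g_{k,i}\ge0$. On the rest of the support of $g_{k,i}$, the ratio $|\bar v|/|p|^{a_i}$ lies in $[1/32,1/4]$. There $\varepsilon\ell^{-2}K^{a_i}_{vv}(p,\bar v)$ is at least a positive constant times $\ell^{-2}t^{2-a_i}$. For large $k_0$, this dominates $\partial_{vv}g_{k,i}=O(\ell^{-3}t^{2-a_i})$.

Thus each $\varepsilon\ell^{-2}K^{a_i}(p,\bar v)+g_{k,i}$ is convex in $v$, and $h_{vv}\ge0$. On the support of $\zeta_k$ we have, in addition, $\partial_{vv}g_{k,2}=S'\ge\zeta_v^2$. This proves (11).

**Step 4. Partial inversion.** Let $U=p-h_p+\zeta$. Then $U(0,v)=0$ and $|U_p-1|\le1/4$. Hence $(p,v)\mapsto(U,v)$ is a $C^{1,\nu}$ diffeomorphism from $\Omega$ onto a set containing $[-\frac34,\frac34]^2$. Define
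$$F(U(p,v),v)=(p,\ h_v(p,v)).$$
The symmetric part of the Jacobian of $(p,v)\mapsto(U,h_v)$ is
$$\begin{pmatrix}U_p&\zeta_v/2\\ \zeta_v/2&h_{vv}\end{pmatrix},$$
which is positive semidefinite by (11). Thus $\Delta p\,\Delta U+\Delta v\,\Delta h_v\ge0$ for the increments between any two points of $\Omega$. This is exactly the monotonicity of $F$.

We have $F(0,v)=0$ and $\|F(u,v)\|\ge|p|\ge\frac45|u|$, so the error bound holds. The chain rule gives
$$\frac1{J_{11}}=U_p,\qquad \frac{J_{21}}{J_{11}}=h_{pv},\qquad \frac{J_{21}-J_{12}}{J_{11}}=\zeta_v,\qquad \frac{\det J}{J_{11}}=h_{vv}.$$
At $(p_k,v_k)$, the quantities $\nabla g_{k,i}$, $\zeta_k$ and $\partial_p\zeta_k$ vanish. Hence $F(x_k)=F_k$, and the choice of $D_1,D_2,B,S$ gives $J(x_k)=G_k$.

The uniform Hölder bound follows from the bounds on $h$ and $\zeta$. The series converge in $C^\infty$ locally on $\{p\neq0\}$, which gives smoothness off $u=0$. If every $G_k$ is symmetric, then $\zeta=0$ and $J$ is symmetric. ∎

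We now choose the matrices $G_k$ so that the method follows a prescribed orbit exactly. The choice is a rank-one secant formula for $\varphi(G_k)$.

**Lemma 3.4** *Consider an admissible sequence and a map $k\mapsto k'$ with $k'\to\infty$ and $p_kp_{k'}<0$. Suppose there are positive sequences $b,c,\tau$ such that, as $k\to\infty$ and with the index $k$ omitted,*
$$|v_k-v_{k'}|\asymp\tau ct,\qquad t_{k'}\asymp\tau bct, \tag{12}$$
$$c+\tau^{-1}=O(\ell^{-3}t^\theta),\qquad b=O(\ell^{-3}t^\beta),\qquad \tau(b-c)^2=O(\ell^{-1}), \tag{13}$$
$$t=o(c),\qquad \tau t^\delta\to0,\qquad t^2+t^{1+m\delta}=o(t_{k'}). \tag{14}$$
*Given $M>0$, let $k_0$ be sufficiently large. For any numbers $0<\lambda_k\le M\|F_k\|^\delta$, there is a map $F$ as in Lemma 3.3 for which the step (5) with parameter $\lambda_k$ takes $x_k$ to $x_{k'}$ for all $k\ge k_0$.*

*The eigenvalues $\sigma$ of $J(x_k)$ are positive and satisfy $\lambda_k/\sigma\to0$, uniformly in the choice of the $\lambda_k$. If $b=c$, then $F$ is a gradient.*

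*Proof* All estimates below are uniform for $0<\lambda_k\le M\|F_k\|^\delta=O(t^\delta)$. Put $\sigma_1=1/\alpha_k$ and
$$y=x_k-x_{k'}-\varphi(\sigma_1)F_k.$$
Since $\varphi(\sigma_1)=\alpha_k+O(t^{m\delta})$, relations (9) and (14) and admissibility give
$$y_1=-u_{k'}(1+o(1)),\qquad y_2=(v_k-v_{k'})(1+o(1)).$$
In particular, $y_1$ has the sign of $p_k$.

Let $\hat b=y_1/y_2$, $\hat c=\hat bc/b$ and $z=(\hat c,1)^T$. By (12), $|\hat b|\asymp b$ and $|\hat c|\asymp c$. Since $w_k=o(ct)$,
$$\hat\tau:=\frac{z^Ty}{z^TF_k}=\frac{y_2(1+\hat b\hat c)}{\hat cp_k+w_k}=\frac{y_1}{\hat b\hat c\,p_k}(1+o(1)).$$
Thus $\hat\tau>0$ and $W:=\varphi(\sigma_1)+\hat\tau\asymp\tau\to\infty$.

On $[1/(2W),2/W]$ we have $\lambda_k/\sigma=O(\tau t^\delta)\to0$, and so $\sigma\varphi(\sigma)\to1$. By the intermediate value theorem, this interval contains a number $\sigma_2$ with $\varphi(\sigma_2)=W$. Define
$$\Pi=\frac{yz^T}{z^Ty}=\frac1{1+\hat b\hat c}\begin{pmatrix}\hat b\hat c&\hat b\\ \hat c&1\end{pmatrix},\qquad G_k=\sigma_1(I-\Pi)+\sigma_2\Pi.$$
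Because $\Pi^2=\Pi$,
$$\varphi(G_k)F_k=\varphi(\sigma_1)F_k+\hat\tau\,\Pi F_k=\varphi(\sigma_1)F_k+y=x_k-x_{k'}.$$

Finally, $G=G_k$ satisfies
$$G_{11}-\sigma_1=O(bc),\qquad G_{21}=O(c),\qquad G_{12}=O(b),\qquad G_{12}-G_{21}=O(|b-c|),$$
and $\det G=\sigma_1\sigma_2\asymp1/\tau$. Hence (13) implies (10), and Lemma 3.3 applies. If $b=c$, then $G_k$ is symmetric. ∎

### 3.3 Sharpness of the order and of the threshold

**Theorem 3.5** *Let $0<\nu\le1$, $m\ge1$, $\mu>0$ and $0<\delta<2\theta$. In each of the two cases of (4), there are a map $F$ with $n\le2$ and an infinite sequence generated by (2)–(3), converging to a solution at which Assumption 2.1 holds, such that*
$$\lim_{k\to\infty}\frac{\log r_{k+1}}{\log r_k}=q.$$
*For $\nu<1$ this also holds at $\delta=2\theta$, where $q=1$.*

*Proof* By Examples 3.1 and 3.2 and Theorem 2.5, it remains to consider $\nu<1$ and
$$q-1=\theta+\omega-\delta<\min\{\nu,m\delta\}.$$
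Here $\nu\le\beta\le\omega\le\theta$, so $\theta<\delta\le2\theta<1+\theta$. Starting from a small $t_0$, define
$$b_k=\ell_k^{-3}t_k^\omega,\qquad c_k=\ell_k^{-3}t_k^\theta,\qquad \tau_k=\ell_k^{-1}t_k^{-\delta},$$
$$t_{k+1}=\ell_k^{-7}t_k^q,\qquad p_k=(-1)^kt_k,\qquad v_k=\ell_k^{-4}t_k^{1+\theta-\delta},\qquad k'=k+1.$$
Then $t_{k+1}/t_k\to0$, $v_{k+1}/v_k\to0$ and $v_k/t_k\to\infty$. After finitely many terms are discarded, the sequence is admissible.

We have $v_k=\tau ct$ and $t_{k+1}=\tau bct$, so (12) holds. The first two relations in (13) follow from $\delta>\theta$ and $\omega\ge\beta$. The third is trivial in the gradient case, where $b=c$. In the general case, $c\le b$ and $2\omega\ge\delta$ give $\tau(b-c)^2\le\ell^{-7}$.

Relations (14) follow from $\theta<1$, $\tau t^\delta=1/\ell$ and $q<\min\{2,1+m\delta\}$. Lemma 3.4 now gives an orbit with $r_k\asymp t_k$, and $\ell_{k+1}/\ell_k\to q$. ∎

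**Theorem 3.6** *Let $0<\nu<1$, $\delta>2\theta$ and $m\ge1$. Consider (2) with $\lambda_k=\psi(\|F_k\|)$, where $\psi$ is any positive function with $\psi(t)=O(t^\delta)$ as $t\to0$. Each of the following occurs for some convex $f:R^2\to R$ whose gradient satisfies Assumption 2.1 at the origin.*

(a) *An orbit converges to the origin with $r_{k+1}/r_k\to\gamma$, for any prescribed $\gamma\in(0,1)$.*

(b) *Every neighbourhood of the origin contains a cycle of two nonoptimal points. If $\psi(t)=\mu t^\delta$, these cycles can be made attracting. In that case every neighbourhood of the origin contains an open set of starting points from which the method does not converge.*

*Proof* Choose $e$ with $\theta<e<\min\{1,\delta/2\}$, and put $b=c=t^e$ and $\tau=t^{-2e}$. For (a), take
$$p_k=(-\gamma)^k,\qquad v_k=t_k^{1-e},\qquad k'=k+1.$$
For (b), take
$$(p_{2j},v_{2j})=-(p_{2j+1},v_{2j+1})=(2^{-j},2^{-j(1-e)}),$$
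and let $k\mapsto k'$ exchange $2j$ and $2j+1$.

In both cases $|v_j-v_k|$ is at least a positive constant times $t_k^{1-e}$ for $j\ne k$. The sequences are therefore admissible after initial terms are discarded, in pairs for (b). Since $\tau ct=t^{1-e}$ and $\tau bct=t$, relation (12) holds. Relations (13) and (14) follow from the choice of $e$. Lemma 3.4, applied with $\lambda_k=\psi(\|F_k\|)$, gives the orbit and the cycles. The limit in (a) follows from (9).

It remains to make the cycles attracting. In (b) the function $h^0$ is even, so $x_{k'}=-x_k$, $F_{k'}=-F_k$ and $\alpha_{k'}=\alpha_k$. The construction therefore gives the same positive definite matrix $G$ at both points of a cycle.

Let $f_k$ be the quadratic Taylor polynomial of $f$ at $x_k$. Subtract $\xi((x-x_k)/\varepsilon_k)(f-f_k)$ from $f$, where $\xi$ is a smooth cutoff equal to one near zero. Since $f$ is smooth near $x_k$, the $C^{2,\nu}$ norm of this change is $O(\varepsilon_k^{1-\nu})$ for fixed $k$. Choose the $\varepsilon_k$ so small that the changes have disjoint supports and summable norms, and preserve convexity and the error bound. The cycles are unchanged, and $F$ is now affine near each $x_k$.

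Near $x_k$, the iteration map is a constant plus $G^{-1}\Psi(F(x))$. Here $\Psi(w)=R^mw$, with $R=\lambda(G+\lambda I)^{-1}$ and $\lambda=\mu\|w\|^\delta$. Differentiation gives
$$\Psi'(w)=R^m+m\delta R^m(I-R)\frac{ww^T}{\|w\|^2}.$$
By Lemma 3.4, $\|\Psi'(\pm F_k)\|\le(1+m\delta)\|R\|^m\to0$. The derivative of two iterations at $x_k$ is $G^{-1}\Psi'(-F_k)\Psi'(F_k)G$. Its spectral radius is less than one for large $k$, so the cycle is attracting. ∎

We can now say precisely what the corrections gain.

**Corollary 3.7** *Fix the number $m$ of linear solves.*

(a) *Under Assumption 2.1, the rule $\lambda_k=\|F_k\|^{1/m}$ gives local quadratic convergence for $\nu=1$, and local convergence of order greater than one for every $\nu>1/(4m-1)$.*

(b) *Let $\lambda_k=\psi(\|F_k\|)>0$ be any rule for which $x+s=O(x^2)$ on the scalar equation $F(x)=x$. For every $0<\nu<1/(4m-1)$, there is a convex problem satisfying Assumption 2.1 on which this rule has cycles arbitrarily close to $x^*$.*

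*Proof* The inequality $1/m<2\theta$ is equivalent to $\nu>1/(4m-1)$, so (a) follows from Theorem 2.5. For $F(x)=x$ we have $x+s=(\lambda/(1+\lambda))^mx$. The hypothesis of (b) therefore forces $\psi(t)=O(t^{1/m})$, and Theorem 3.6 applies. ∎

For the single correction of [4], the rule in (a) is $\lambda_k=\|F_k\|^{1/2}$, which is familiar from global complexity theory [8]. By (4), it gives the full Newton order $1+\nu$ for all $\nu\ge1/3$, and remains superlinear for $\nu>1/7$.

**Remark 3.8** The proof of Lemma 3.4 uses only the continuity of $\varphi$ on $(0,\infty)$ and the bound $|1-\sigma\varphi(\sigma)|\le(\lambda/\sigma)^m$. The function $\varphi(\sigma)=1/\sigma$ satisfies this bound for every $\lambda$. Hence the Moore–Penrose iteration, which the correction is designed to approximate, has cycles arbitrarily close to a minimizer on such convex problems for every $\nu<1$.

## 4. Application to the globalized algorithms

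Algorithm 1 of [4] accepts the full step whenever $\|F(x_k+s_k)\|\le\eta\|F_k\|$, where $\eta\in(0,1)$ is fixed. For $m=2$ and $\mu=\delta=1$, the orbits of Theorem 3.5 eventually pass this test. So do those of Theorem 3.6(a) with $\gamma<\eta$. These lower bounds therefore apply to that algorithm as well.

Algorithm 2 of [4] minimizes a convex function $f$ and adapts its parameter by a trust region technique. With $F=\nabla f$ and zero stopping tolerance, it reads as follows.

**Algorithm TR** [4]

*Step 1.* Choose $x_0$, $\mu_0>\underline\mu>0$, $0<\eta_0\le\eta_1\le\eta_2<1$ and $0<\kappa_-<1<\kappa_+$.

*Step 2.* Stop if $F_k=0$. Otherwise compute $s_k$ from (5) with $m=2$ and $\lambda_k=\mu_k\|F_k\|$.

*Step 3.* Let $\pi_k$ be the ratio of $\mathrm{Ared}_k=f(x_k)-f(x_k+s_k)$ to $\mathrm{Pred}_k=-F_k^Ts_k-\frac12s_k^TJ_ks_k$. Put $x_{k+1}=x_k+s_k$ if $\pi_k\ge\eta_0$, and $x_{k+1}=x_k$ otherwise.

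*Step 4.* Put $\mu_{k+1}=\kappa_+\mu_k$ if $\pi_k<\eta_1$, put $\mu_{k+1}=\max\{\kappa_-\mu_k,\underline\mu\}$ if $\pi_k>\eta_2$, and keep $\mu_k$ otherwise. Increase $k$ and return to Step 2.

The ratio test excludes cycles, but it does not improve the order or the threshold.

**Theorem 4.1** *Fix the parameters of Algorithm TR.*

(a) *If Assumption 2.1 holds with $\nu>1/3$ and the algorithm generates an infinite sequence converging to $x^*$, then $r_{k+1}=O(r_k^{4\nu/(1+\nu)})$.*

(b) *For $1/3\le\nu<1$, there are a convex $f:R^2\to R$ and a starting point such that $x_k\to0$ and $\log r_{k+1}/\log r_k\to4\nu/(1+\nu)$.*

(c) *For $0<\nu<1/3$ and $0<\gamma<1-\eta_2$, there are a convex $f:R^2\to R$ and a starting point such that $x_k\to0$ and $r_{k+1}/r_k\to\gamma$.*

*In (b) and (c), Assumption 2.1 holds at the origin, the Hessian is bounded, and $\pi_k>\eta_2$ at every iteration.*

*Proof* Here $R$ is symmetric and $0\preceq R\preceq I$. From $\lambda s=-(R+R^2)F$ and $F+Js=R^2F$ we obtain
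$$\mathrm{Pred}=-\tfrac12F^Ts-\tfrac12s^TR^2F,\qquad -F^Ts\ge\tfrac\lambda2\|s\|^2, \tag{15}$$
$$0\le-s^TR^2F\le\min\{\lambda\|s\|^2,\ \|R\|^2(-F^Ts)\}. \tag{16}$$
Let $f^*=\min f$. Taylor's formula and Lemma 2.3 give
$$f(x)-f^*=\tfrac12u^TAu+O(r^{2+\nu}),\qquad u^TAu\asymp r^2. \tag{17}$$

To prove (a), we show that $\pi_k\to1$. It suffices to consider subsequences on which $\lambda_k$ is bounded away from zero or tends to zero. In the first case $s\to0$, $\mathrm{Pred}\ge\lambda\|s\|^2/4$ and $\mathrm{Ared}-\mathrm{Pred}=O(\|s\|^{2+\nu})$, as required.

In the second case we use $\lambda\ge\underline\mu c_1r$ and $2\theta>1$. Lemma 2.4 gives
$$s\to0,\qquad u+Qs=o(r),\qquad \lambda\|s\|^2=o(r^2).$$
Since $PF=O(r^2)$, it follows that $-F^Ts=u^TAu+o(r^2)$. By (15)–(17), both $\mathrm{Pred}$ and $\mathrm{Ared}$ equal $\frac12u^TAu+o(r^2)$.

Thus $\pi_k\to1$. Eventually all steps are accepted and $\mu_k=\underline\mu$, so Theorem 2.5 proves (a).

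For (b), use the gradient construction of Theorem 3.5 with $\delta=1$ and $m=2$, and put $\gamma=0$. It applies because $2\theta-1<\nu$. For (c), use the construction of Theorem 3.6(a). In both cases, apply Lemma 3.4 with $M=\mu_0$ and
$$\lambda_k=\max\{\kappa_-^{\,k-k_0}\mu_0,\ \underline\mu\}\,\|F_k\|.$$
Along the resulting orbit, $t_{k+1}/t_k\to\gamma$ and $\|R\|\to0$. Relations (9) and (17) give
$$\mathrm{Ared}_k=\tfrac\alpha2t_k^2(1-\gamma^2+o(1)),$$
$$-F_k^Ts_k=p_k(u_k-u_{k+1})+w_k(v_k-v_{k+1})=\alpha t_k^2(1+\gamma+o(1)).$$
By (15) and (16), $\pi_k\to1-\gamma>\eta_2$.

Lemmas 3.3 and 3.4 make these estimates uniform in $k_0$. We may therefore choose $k_0$ so that $\pi_k>\eta_2$ for all $k\ge k_0$. Started at $x_{k_0}$, the algorithm then produces exactly the prescribed parameters and iterates. ∎

## 5. Concluding remarks

For monotone equations with a local error bound, the parameter $\lambda_k=\|F_k\|$ guarantees an order greater than one exactly when the Hölder exponent of the Jacobian exceeds $1/3$. The gain over the earlier threshold comes from (7): monotonicity forces the component of the residual along the solution set to be quadratically small, even when the Jacobian is not Lipschitz continuous. Two-dimensional examples show that nothing more can be gained. Corrections lower the threshold only if the regularization is increased at the same time.

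Our results concern exact linear solves and the order of the distance to the solution set, or equivalently of the residual. At the boundary $\delta=4\nu/(1+\nu)$ with $\nu<1$, we have excluded every order greater than one, but we have not decided whether local convergence itself can fail there.
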